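# Coupled LMN Decomposition for Hyperspectral Super-Resolution: A Short Proof of Recoverability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns the recovery of a super-resolution image from a hyperspectral and a multispectral view of one scene. Ding and Fu gave recoverability guarantees for images that are sums of rank-$(L,M,N)$ block terms (the LMN model). Their proof imports a uniqueness theorem for another decomposition and a generic rank formula. We give a short proof that uses neither. Uniqueness follows from one linear system, solved by hand on one example. The rank formula turns out to be false for some sizes, and the printed guarantee for known degradations has counterexamples. We prove the guarantee for all sizes at which the earlier argument is valid. When the multispectral image has at least $N$ bands, as that argument requires, we also determine exactly when recovery holds. The semi-blind guarantee is proved in full, with $N+1$ bands in place of $2N$.

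**Key words.** hyperspectral super-resolution, block-term decomposition, identifiability, recoverability.

## 1. Introduction

A hyperspectral image (HSI) has many bands and few pixels, while a multispectral image (MSI) has many pixels and few bands. Hyperspectral super-resolution (HSR) seeks the super-resolution image (SRI) from which both were obtained. The measurements alone do not determine the SRI, so a model is needed.

The work [11] showed that coupled tensor decomposition (CTD) recovers an SRI of low canonical polyadic rank. Guarantees for the Tucker model [12] and for rank-$(L,L,1)$ terms [7] followed. More recently, Ding and Fu [6] treated the LMN model of [5], which lets the spectrum of a material vary between pixels. Their main result is the recoverability theorem [6, Theorem 3.3]. It rests on an identifiability theorem [6, Theorem 3.2] and has a semi-blind variant [6, Theorem 3.4].

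### 1.1 Challenges in Proving LMN Recoverability

The proof in [6], the only one we know, delegates its two hard steps. Separation of the terms is taken from the generic uniqueness theorem for rank-$(L,M,\cdot)$ decompositions [9, Corollary 2.6]. Recovery of the spectra uses a rank formula for blockwise Kronecker products, quoted from [4]. This formula does not always hold. In addition, the first step needs enough MSI bands, and no such hypothesis appears in [6, Theorem 3.3]. That theorem therefore cannot be proved literally as printed; see Sec. 3.2.

### 1.2 Contributions

- **A Direct Identifiability Proof.** We prove LMN identifiability by elementary linear algebra, treating $L=M$ and $L\ne M$ together.
- **Recoverability with Exact Conditions.** Recoverability then takes a few lines. We also prove the rank formula on an explicit range of sizes, and give a necessary and sufficient condition for recovery when the MSI has at least $N$ bands.
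- **Fewer Bands in the Semi-Blind Case.** Comparing two column spaces replaces the block permutation argument of [6] and lowers the required number of bands.

**Notation.** Tensors are underlined. The symbols $\times_n$ and $\otimes$ denote the mode-$n$ and Kronecker products, $\mathbf I_n$ is an identity matrix, and $\mathbf 1$ is a matrix of ones. We abbreviate "almost surely" to "a.s." and put
$$\nu=\max\{\lceil L/M\rceil+\lceil M/L\rceil,\ 3\}.$$

## 2. Background

### 2.1 The LMN Model

An LMN decomposition of $\underline Y\in\mathbb R^{I\times J\times K}$ is an expression
$$\underline Y=\sum_{r=1}^R\underline D_r\times_1A_r\times_2B_r\times_3C_r=:[\![\underline D_r;A_r,B_r,C_r]\!],$$
where $\underline D_r\in\mathbb R^{L\times M\times N}$, $A_r\in\mathbb R^{I\times L}$, $B_r\in\mathbb R^{J\times M}$ and $C_r\in\mathbb R^{K\times N}$. Write $A=[A_1,\dots,A_R]$, and define $B$ and $C$ likewise. The slices of $\underline Y$ are
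$$\underline Y(:,:,k)=AG_kB^\top,\qquad G_k=\operatorname{blockdiag}(G_{1k},\dots,G_{Rk}),\tag{2.1}$$
with $G_{rk}=\sum_nC_r(k,n)\,\underline D_r(:,:,n)$. Let $Y\in\mathbb R^{IJ\times K}$ and $D_r\in\mathbb R^{LM\times N}$ have the vectorized slices of $\underline Y$ and $\underline D_r$ as their columns. Then
$$Y=\sum_{r=1}^R(B_r\otimes A_r)D_rC_r^\top.\tag{2.2}$$

The true factors are always drawn from an arbitrary jointly absolutely continuous distribution. Competing factors are arbitrary arrays of the same sizes. A matrix with polynomial entries a.s. attains its maximal rank, because a nonzero minor vanishes only on a null set. We use this fact throughout.

### 2.2 Problem Setting of HSR

Let $\underline Y_{\rm S}=[\![\underline D_r;A_r,B_r,C_r]\!]\in\mathbb R^{I_{\rm M}\times J_{\rm M}\times K_{\rm H}}$ be the SRI. The HSI and MSI are
$$\underline Y_{\rm H}=[\![\underline D_r;P_1A_r,P_2B_r,C_r]\!],\qquad \underline Y_{\rm M}=[\![\underline D_r;A_r,B_r,P_{\rm M}C_r]\!].$$
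The fixed matrices $P_1\in\mathbb R^{I_{\rm H}\times I_{\rm M}}$, $P_2\in\mathbb R^{J_{\rm H}\times J_{\rm M}}$ and $P_{\rm M}\in\mathbb R^{K_{\rm M}\times K_{\rm H}}$ have full row rank and fewer rows than columns. A surjective linear map pulls null sets back to null sets. Hence, as in [11], almost sure statements also apply to the factors of $\underline Y_{\rm H}$ and $\underline Y_{\rm M}$.

The CTD formulation of [6] fits both images by least squares. The true factors have zero loss, so the optimal solutions are exactly the solutions of
$$\underline Y_{\rm H}=[\![\underline D_r^\star;P_1A_r^\star,P_2B_r^\star,C_r^\star]\!],\qquad \underline Y_{\rm M}=[\![\underline D_r^\star;A_r^\star,B_r^\star,P_{\rm M}C_r^\star]\!].\tag{2.3}$$
In the *semi-blind* problem, $P_1A_r^\star$ and $P_2B_r^\star$ are replaced by free matrices $\widetilde A_r^\star$ and $\widetilde B_r^\star$. In either problem, the SRI is *recoverable* if every solution satisfies $[\![\underline D_r^\star;A_r^\star,B_r^\star,C_r^\star]\!]=\underline Y_{\rm S}$.

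## 3. Recoverability under the LMN Model

### 3.1 Recoverability Guarantees

**Definition 3.1 (Essential Uniqueness).** The decomposition $[\![\underline D_r;A_r,B_r,C_r]\!]$ is essentially unique if every decomposition $[\![\underline{\bar D}_r;\bar A_r,\bar B_r,\bar C_r]\!]$ of the same tensor satisfies
$$\bar A_{\pi(r)}=A_r\Theta_{a,r},\qquad \bar B_{\pi(r)}=B_r\Theta_{b,r},\tag{3.1}$$
$$\bar C_{\pi(r)}=C_r\Theta_{c,r},\qquad \underline{\bar D}_{\pi(r)}\times_1\Theta_{a,r}\times_2\Theta_{b,r}\times_3\Theta_{c,r}=\underline D_r\tag{3.2}$$
for all $r$, with a permutation $\pi$ and nonsingular matrices $\Theta_{a,r},\Theta_{b,r},\Theta_{c,r}$.

Generic uniqueness for $L=M$ goes back to [5, Theorem 5.1]. Part (b) below is [6, Theorem 3.2], with its tacit hypothesis $K\ge N$ written out.

**Theorem 3.2 (Identifiability of LMN).** *Let $I\ge LR$, $J\ge MR$ and $LM\ge N\ge\nu$.*

*(a) If $K\ge\nu$, then a.s. every LMN decomposition of $\underline Y$ satisfies (3.1).*

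*(b) If $K\ge N$, then the LMN decomposition of $\underline Y$ is a.s. essentially unique.*

*Proof.* Any second decomposition yields a solution of the linear system $XG_k=G_kZ$, which a.s. has only the obvious solutions. See Appendix A. ∎

The hypothesis $K\ge N$ is necessary in (b). If $K<N$, replacing $\underline D_r$ by $\underline D_r\times_3(C_r^\dagger C_r)$, where $\dagger$ is the pseudoinverse, preserves the tensor and lowers the rank of $D_r$. This contradicts (3.2).

For fixed $R$, let $f(I,L;J,M)$ be the maximal rank of
$$\Phi=[B_1\otimes A_1,\dots,B_R\otimes A_R],\qquad A_r\in\mathbb R^{I\times L},\ B_r\in\mathbb R^{J\times M},$$
and put $f_{\rm H}=f(I_{\rm H},L;J_{\rm H},M)$. Appendix D evaluates this integer for all sizes.

**Theorem 3.3 (Recoverability).** *Let $I_{\rm M}\ge LR$, $J_{\rm M}\ge MR$, $LM\ge N\ge\nu$ and $K_{\rm M}\ge\nu$.*

*(a) If $f_{\rm H}=LMR$, the SRI is a.s. recoverable from (2.3). In particular, this holds if*
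$$I_{\rm H}J_{\rm H}\ge LMR\qquad\text{and}\qquad L/I_{\rm H}+M/J_{\rm H}\le1.\tag{3.3}$$

*(b) Let $K_{\rm M}\ge N$. The SRI is a.s. recoverable if $f_{\rm H}\ge NR$, and a.s. not recoverable otherwise.*

The proof is in Appendix B. The argument of [6] uses essential uniqueness of the MSI, which forces $K_{\rm M}\ge N$, and it uses $f_{\rm H}=LMR$. Part (a) thus covers every case in which that argument is valid. Part (b) covers every case with $K_{\rm M}\ge N$ in which the conclusion is true.

**Theorem 3.4 (Semi-Blind Recoverability).** *If $I_{\rm H}\ge LR$, $J_{\rm H}\ge MR$, $LM\ge N\ge\nu$ and $K_{\rm M}\ge N+1$, the SRI is a.s. recoverable in the semi-blind problem.*

This contains [6, Theorem 3.4], which assumes $K_{\rm M}\ge2N$. The proof is in Appendix C.

**Remark 3.5.** Several ideas are borrowed. Decomposing the MSI first and then using the HSI is the strategy of [6, 7, 11]. Reading block structure from a linear system such as $XG_k=G_kZ$ is standard in joint block diagonalization [2, 3] and closely related to [8, Theorem 4.1]. To our knowledge it also underlies [9]; we rely on [6] for the statement of that result and have not compared our example with its proof. For $R=1$, Lemma A.1 is a known fact about Schur roots of the Kronecker quiver [10]. Lemma B.1 uses Schofield's method of counting by the rank of a general homomorphism [14]; see [13, Proposition 3.4] for a related result. Identity (D.1) is a reflection in the sense of [1].

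None of these results is invoked. The simplification comes from example (A.2), which replaces [9, Corollary 2.6] and lies inside the LMN model. With it, Appendix A and the first paragraph of Sec. B.2 give everything that the earlier proof of the main theorem establishes. The rest of Appendix B repairs and sharpens the size condition.

### 3.2 Why the Printed Conditions Need Amending

The hypotheses of [6, Theorem 3.3] are $I_{\rm H}J_{\rm H}\ge LMR$, $I_{\rm M}\ge LR$, $J_{\rm M}\ge MR$ and $LM\ge N\ge\nu$. They allow both of the following examples.

**Example 3.6 (Too few bands).** Let $(L,M,N)=(2,3,3)$ and $K_{\rm M}=1$, with spatial sizes as large as desired. The MSI is a single matrix $\sum_rA_rH_rB_r^\top$ with $H_r\in\mathbb R^{2\times3}$. Choose nonzero $v,w$ with $H_1v=0$ and $P_2w=0$. Replacing $B_1$ by $B_1+wv^\top$ preserves both observations and adds $A_1G_{1k}vw^\top$ to slice $k$ of the SRI. Almost surely $A_1$ is injective and $G_{11},G_{12}$ have no common nonzero null vector. So the SRI changes.

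**Example 3.7 (Too few pixels).** Let $R=2$, $L=M\ge2$, $N=L^2\le K_{\rm M}$, $I_{\rm H}=J_{\rm H}=2L-1$ and $I_{\rm M},J_{\rm M}\ge2L$. Then $I_{\rm H}J_{\rm H}\ge LMR$. Two $L$-dimensional subspaces of $\mathbb R^{2L-1}$ meet nontrivially. Hence the ranges of $P_1A_1$ and $P_1A_2$ a.s. share a vector $a\ne0$, and those of $P_2B_1$ and $P_2B_2$ share a vector $b\ne0$. The ranges of the two blocks $P_2B_r\otimes P_1A_r$ then share $b\otimes a$, so $f_{\rm H}<2L^2=NR$. By Theorem 3.3(b), recovery a.s. fails.

Example 3.7 refutes the unrestricted formula $f=\min\{IJ,LMR\}$ used in [6, Appendix C]. It has $L/I_{\rm H}+M/J_{\rm H}=2L/(2L-1)$, so the constant $1$ in (3.3) cannot be increased.

## 4. Conclusion and Future Works

One explicit example proves LMN identifiability, and both recoverability guarantees follow by linear algebra. For $K_{\rm M}\ge N$, the exact condition on the HSI size is $f_{\rm H}\ge NR$. For $K_{\rm M}<N$, where the argument of [6] does not apply, we have proved only the sufficient condition in Theorem 3.3(a). An exact condition in that range remains to be found.

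## Appendix A. Proof of Theorem 3.2

Consider the following linear system in $X\in\mathbb R^{LR\times LR}$ and $Z\in\mathbb R^{MR\times MR}$:
$$XG_k=G_kZ,\qquad k=1,\dots,K.\tag{A.1}$$

**Lemma A.1.** *If $N,K\ge\nu$, then a.s. the only solutions of (A.1) are $X=\Gamma\otimes\mathbf I_L$, $Z=\Gamma\otimes\mathbf I_M$, with $\Gamma\in\mathbb R^{R\times R}$ diagonal.*

*Proof.* These pairs are always solutions, and the system a.s. has its maximal rank. So it suffices to find one choice of factors with no other solutions.

By transposing, assume $L\le M$, and let $q=\lceil M/L\rceil$. Then $\nu=q+1$ if $L<M$, while $q=1$ and $\nu=3$ if $L=M$. Let each $C_r$ have $\mathbf I_\nu$ in its upper left corner and zeros elsewhere. Then $G_{r1},\dots,G_{r\nu}$ are slices of $\underline D_r$ and can be chosen freely. With $\Delta_r=\operatorname{diag}((r-1)L+1,\dots,rL)$, take
$$\begin{bmatrix}G_{r1}\\ \vdots\\ G_{rq}\end{bmatrix}=\begin{bmatrix}\mathbf I_M\\0\end{bmatrix},\qquad G_{r,q+1}=\begin{bmatrix}\Delta_r&\mathbf 1_{L\times(M-L)}\end{bmatrix}.\tag{A.2}$$
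If $L=M$, also take $G_{r3}=\mathbf 1_{L\times L}$. In both cases the last column of $G_{r\nu}$ consists of ones.

In block form, (A.1) reads $X_{rs}G_{sk}=G_{rk}Z_{rs}$. We solve it in three steps.

1. The equations for $k\le q$, stacked, show that $Z_{rs}$ is the leading $M\times M$ submatrix of $\mathbf I_q\otimes X_{rs}$. In particular, its first $L$ columns consist of $X_{rs}$ with zeros below.
2. The first $L$ columns of equation $q+1$ now give $X_{rs}\Delta_s=\Delta_rX_{rs}$. The diagonal entries of $\Delta_1,\dots,\Delta_R$ are all distinct, so $X$ is diagonal. By step 1, so is $Z$.
3. The last column of equation $\nu$ shows that every diagonal entry of $X_{rr}$ equals $Z_{rr}(M,M)$. So $X_{rr}=\gamma_r\mathbf I_L$ for some $\gamma_r$, and $Z_{rr}=\gamma_r\mathbf I_M$ by step 1. ∎

**Proof of (a).** Almost surely, $A$ and $B$ have full column rank and the conclusion of Lemma A.1 holds. If $v^\top G_k=0$ for all $k$, then $(vv^\top,0)$ solves (A.1), so $v=0$. Thus $[G_1,\dots,G_K]$ has full row rank. By (2.1), the columns of the slices of $\underline Y$ span the $LR$-dimensional range of $A$.

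Let $\underline Y(:,:,k)=\bar A\bar G_k\bar B^\top$ come from any other decomposition. The range of $\bar A$ contains that of $A$, and $\bar A$ has only $LR$ columns. Hence $\bar A=AU$ with $U$ nonsingular. Symmetrically, $\bar B=BV$ with $V$ nonsingular, and so
$$G_k=U\bar G_kV^\top.\tag{A.3}$$

Let $\Lambda=\operatorname{diag}(1,\dots,R)$. Since $\bar G_k$ is block diagonal, the pair
$$X=U(\Lambda\otimes\mathbf I_L)U^{-1},\qquad Z=\big(V(\Lambda\otimes\mathbf I_M)V^{-1}\big)^\top$$
solves (A.1). Lemma A.1 gives a diagonal $\Gamma$ with
$$U(\Lambda\otimes\mathbf I_L)=(\Gamma\otimes\mathbf I_L)U,\qquad V(\Lambda\otimes\mathbf I_M)=(\Gamma\otimes\mathbf I_M)V.$$
Comparing eigenvalues shows that $\Gamma=\operatorname{diag}(\pi(1),\dots,\pi(R))$ for a permutation $\pi$. Comparing blocks shows that $U_{rs}$ and $V_{rs}$ vanish unless $s=\pi(r)$. This is (3.1), with $\Theta_{a,r}=U_{r,\pi(r)}$ and $\Theta_{b,r}=V_{r,\pi(r)}$.

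**Proof of (b).** Put $\underline D_r'=\underline{\bar D}_{\pi(r)}\times_1\Theta_{a,r}\times_2\Theta_{b,r}$. The diagonal blocks of (A.3) say that
$$D_rC_r^\top=D_r'\bar C_{\pi(r)}^\top.$$
Since $LM,K\ge N$, both $D_r$ and $C_r$ a.s. have rank $N$. Comparing row spaces gives $\bar C_{\pi(r)}=C_r\Theta_{c,r}$ with $\Theta_{c,r}$ nonsingular. Cancelling $C_r^\top$ gives $D_r=D_r'\Theta_{c,r}^\top$, which completes (3.2). ∎

## Appendix B. Proof of Theorem 3.3

### B.1 Two Rank Lemmas

The first lemma is needed only for the numerical condition (3.3), and the second only for part (b). We use two standard dimension formulas over $\mathbb C$. The $m\times n$ matrices of rank $\rho$ have codimension $(m-\rho)(n-\rho)$. The subspaces of codimension $\rho$ in $\mathbb C^J$ form a variety of dimension $\rho(J-\rho)$.

**Lemma B.1.** *If $L/I+M/J\le1$, then $f(I,L;J,M)=\min\{IJ,LMR\}$.*

*Proof.* The rank $f$ is at most this minimum. We assume $f<IJ$ and show $f\ge LMR$. We work over $\mathbb C$, which does not change the maximal rank.

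Let $\mathcal W$ be the set of triples $(A,B,Z)$, with $Z\in\mathbb C^{I\times J}$, such that $\operatorname{rank}\Phi=f$ and $A_r^\top ZB_r=0$ for all $r$. These equations say $\Phi^\top\operatorname{vec}Z=0$. So $\mathcal W$ is a vector bundle of rank $IJ-f>0$ over a nonempty Zariski open set of pairs $(A,B)$. It is therefore irreducible, of codimension $f$ among all triples.

On a dense open subset $\mathcal W^\circ$, the ranks of $Z$, $ZB_r$ and $A_r^\top Z$ all take their maximal values $\rho>0$, $t$ and $u$. The last two do not depend on $r$, since permuting the terms preserves $\mathcal W$. On the range of $Z$, the map $A_r^\top$ has rank $u$ and annihilates the range of $ZB_r$. Hence $t+u\le\rho$, and
$$\frac{\rho-t}{\rho}+\frac{\rho-u}{\rho}\ \ge\ 1\ \ge\ \frac LI+\frac MJ.$$
Exchanging the roles of $A$ and $B$ if necessary, assume $(\rho-t)/\rho\ge L/I$.

For fixed $Z$ of rank $\rho$, the matrices $B$ with $\operatorname{rank}ZB_r=t$ for all $r$ form a set of codimension
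$$c=R(\rho-t)(M-t).$$
This set depends only on $\ker Z$. As $\ker Z$ varies, these sets cover the projection of $\mathcal W^\circ$ to the space of all $B$, and that projection is dense. Thus $c\le\rho(J-\rho)$.

Finally, bound the dimension of $\mathcal W^\circ$ by choosing $Z$, then $B$, then $A$. Each equation $A_r^\top(ZB_r)=0$ imposes $Lt$ independent linear conditions on $A_r$. Therefore
$$\begin{aligned}f&\ge(I-\rho)(J-\rho)+c+LRt\\&\ge cI/\rho+LRt\\&\ge LR(M-t)+LRt=LMR.\qquad∎\end{aligned}$$

**Lemma B.2.** *The maximal rank of $S=[(B_1\otimes A_1)D_1,\dots,(B_R\otimes A_R)D_R]$ is $\min\{NR,f(I,L;J,M)\}$.*

*Proof.* The maximal rank $g$ is at most this minimum. Suppose $g<NR$. A nonzero $g\times g$ minor omits some column, so that column can be deleted without lowering the maximal rank. By symmetry, every block $r$ has such a column $(B_r\otimes A_r)d_r$, where $d_r$ is a column of $D_r$.

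Choose factors at which $\Phi$ has rank $f$ and each of these $R$ single deletions leaves rank $g$. Varying $d_r\in\mathbb R^{LM}$ changes no other column and cannot raise the rank above $g$. So the range of $S$ contains that of $B_r\otimes A_r$ for every $r$, and $g=f$. ∎

### B.2 Recovery of the SRI

**Proof of (a).** Take any solution of (2.3) and apply Theorem 3.2(a) to the MSI. After renumbering the terms and moving $\Theta_{a,r},\Theta_{b,r}$ into the cores, we have $A_r^\star=A_r$ and $B_r^\star=B_r$. These operations change neither the fitted images nor the estimated SRI. By (2.2), the HSI equation becomes
$$\sum_{r=1}^R(P_2B_r\otimes P_1A_r)\big(D_r^\star C_r^{\star\top}-D_rC_r^\top\big)=0.$$
If $f_{\rm H}=LMR$, the columns of these Kronecker products are a.s. linearly independent. Then $D_r^\star C_r^{\star\top}=D_rC_r^\top$ for all $r$, and (2.2) shows that the SRI is recovered.

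Under (3.3), Lemma B.1 gives $f_{\rm H}=LMR$.

**Proof of (b).** Theorem 3.2(b) lets us also arrange $\underline D_r^\star=\underline D_r$. The HSI equation is then $S_{\rm H}(C^\star-C)^\top=0$, where $S_{\rm H}$ is the matrix of Lemma B.2 formed from $P_1A_r$, $P_2B_r$ and $D_r$. If $f_{\rm H}\ge NR$, this matrix a.s. has full column rank, so $C^\star=C$.

If $f_{\rm H}<NR$, choose nonzero $v$ and $w$ with $S_{\rm H}v=0$ and $P_{\rm M}w=0$. Replacing $C$ by $C+wv^\top$ preserves both observations. With $v$ split into blocks $v_r\in\mathbb R^N$, it adds
$$\Big(\sum_{r=1}^R(B_r\otimes A_r)D_rv_r\Big)w^\top$$
to $Y_{\rm S}$. Almost surely $B\otimes A$ and every $D_r$ have full column rank. The matrices $B_r\otimes A_r$ consist of disjoint sets of columns of $B\otimes A$, so this change is nonzero. ∎

## Appendix C. Proof of Theorem 3.4

Since $I_{\rm M}\ge I_{\rm H}$, $J_{\rm M}\ge J_{\rm H}$ and $K_{\rm H}\ge K_{\rm M}$, Theorem 3.2(b) applies to both images. Take any semi-blind solution. Using the MSI, renumber the terms and change bases so that
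$$\underline D_r^\star=\underline D_r,\qquad A_r^\star=A_r,\qquad B_r^\star=B_r,\qquad P_{\rm M}C_r^\star=P_{\rm M}C_r.$$
Apply the same changes to $\widetilde A_r^\star$ and $\widetilde B_r^\star$, so that the HSI is still fitted.

Uniqueness for the HSI gives $C_{\sigma(r)}^\star=C_r\Theta_r$ for a permutation $\sigma$ and nonsingular $\Theta_r$. Hence
$$P_{\rm M}C_{\sigma(r)}=P_{\rm M}C_r\Theta_r.$$
For $s\ne r$, the matrix $[P_{\rm M}C_r,P_{\rm M}C_s]$ a.s. has rank $\min\{K_{\rm M},2N\}>N$. This forces $\sigma(r)=r$. Since $P_{\rm M}C_r$ a.s. has full column rank, $\Theta_r=\mathbf I_N$. Thus $C_r^\star=C_r$ for all $r$, and the SRI is recovered. ∎

## Appendix D. Evaluating the Condition in Theorem 3.3

The proofs above do not use this appendix. It reduces the condition $f_{\rm H}\ge NR$ to integer arithmetic. We set $f=0$ when an argument is zero.

**Lemma D.1.** *If $L\le I$ and $J\le MR$, then*
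$$f(I,L;J,M)=LMR-I(MR-J)+f(I,I-L;MR-J,M).\tag{D.1}$$

*Proof.* Let each $A_r$ have full column rank, and let the columns of $A_r'$ be a basis of $\ker A_r^\top$. Let $B$ have full row rank, and let the rows of $B'=[B_1',\dots,B_R']$ be a basis of $\ker B$. Form $\Phi'$ from the $A_r'$ and $B_r'$.

A null vector of $\Phi$ is a tuple $(X_r)$ with $\sum_rA_rX_rB_r^\top=0$. This holds exactly when $[A_1X_1,\dots,A_RX_R]=ZB'$ for some $Z\in\mathbb R^{I\times(MR-J)}$. The tuple and $Z$ determine each other, and $Z$ arises in this way exactly when $A_r'^\top ZB_r'=0$ for all $r$. Hence
$$LMR-\operatorname{rank}\Phi=I(MR-J)-\operatorname{rank}\Phi'.$$
Every full-rank choice of the $A_r'$ and $B'$ occurs. Maximizing the ranks gives (D.1). ∎

To evaluate $f$, first replace $L$ by $\min\{L,I\}$ and then $I$ by $\min\{I,LR\}$. This preserves $f$, because only the ranges of the $A_r$ inside their common span matter. Treat $M$ and $J$ in the same way. If an argument is zero or Lemma B.1 applies, stop. Otherwise, exchanging the two pairs if necessary, we have $2L>I$. Then (D.1) lowers $L+M$, so the procedure terminates.

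For the smallest case of Example 3.7, this gives $f(3,2;3,2)=5+f(3,1;1,2)=7$, whereas $NR=8$.
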